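# A Square-Root Law for Approximate Sentinels of Solids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sentinels are finitely many points fixed on objects so that, whenever two displaced objects overlap, a sentinel of one lies inside the other. We study how many are needed in $\mathbb R^n$, for fixed $n$, to detect every overlap that contains a ball of radius $\varepsilon$. Sampling the boundary at spacing $\varepsilon$ uses about $\varepsilon^{-(n-1)}$ points. We prove that the square root of this number is enough, up to a factor $\log(1/\varepsilon)$ when $n\ge4$. This holds for a class of solids that includes convex bodies, nonconvex polyhedra and smooth domains, and each solid receives its sentinels knowing only a regularity bound for the others. Conversely, for $n\ge3$, two copies of any convex body need at least of the order of $\varepsilon^{-\lfloor (n-1)/2\rfloor}$ sentinels. In particular, the optimal order is exactly $1/\varepsilon$ for two copies of every three-dimensional convex body. Removing the logarithm from the upper bound in dimension four would give a positive answer to Danzer's problem in the plane.

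**Keywords:** Sentinels, packing problems, collision detection, convex approximation, nonlinear programming.

## 1 Introduction

Loading containers, nesting parts for manufacturing and simulating rigid bodies all require a way of expressing that freely rotating solids do not overlap. A convenient way is to fix some points on each solid and require that they stay outside the other solids. Each requirement involves one point and one object, so it is easy to evaluate and to differentiate. The cost of the model is governed by the number of points.

Birgin, Martínez, Mascarenhas and Ronconi [5] made this idea into the Method of Sentinels. They proved that polygons without acute angles have finite sets of points detecting every overlap, observed that acute angles are an obstruction, and found minimal sets for identical rectangles. The planar theory is developed further in [13]. The conclusions of [5] ask for minimal sentinel sets of three-dimensional objects.

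In space, two edges can cross far from every vertex. Simulators that omit these contacts admit undetected penetrations [4]. The usual way to obtain a guarantee with tolerance $\varepsilon$ is to sample the whole surface at spacing $\varepsilon$ (see, for example, [17]). In $\mathbb R^n$ this takes about $\varepsilon^{-(n-1)}$ points.

The smaller exponent $(n-1)/2$ is familiar in convex approximation. By the work of Dudley [8] and of Bronshtein and Ivanov [6], refined in [15], $O(\varepsilon^{-(n-1)/2})$ points of a convex body detect its penetration into any *half-space*. Such points need not work against another body: the vertices of a cube detect every half-space, but miss crossing edges. Arya, da Fonseca and Mount [2] test approximate intersection of convex polytopes with data structures of the same size. Their test is an adaptive search, not a fixed list of point constraints. In a different setting, Ellenberg [9] proved a covering theorem for sumsets over finite fields which has the same form as the dual description of sentinels in [5].

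We show that the exponent $(n-1)/2$ is attained by sentinels, even for nonconvex solids whose boundaries are locally differences of convex functions. There is an extra logarithm only for $n\ge4$. We also prove a lower bound for two copies of *every* convex body. It has the same exponent in all odd dimensions, and in dimension three it matches the upper bound up to a constant. Thus the exact sentinel sets sought in [5] never exist for identical convex bodies in space, and with tolerance $\varepsilon$ their minimal size is of order $1/\varepsilon$, whatever the shape.

Two ideas are borrowed. We smooth convex functions by the logarithmic Laplace transform, whose Hessian was used in convex geometry by Klartag [11] and as a local metric by Bubeck and Eldan [7]. The resulting ellipsoids play the role of the Macbeath ellipsoids of [1]. We also bound a product of two measures from below and conclude that one factor is large. This is done in [3, 15] for a body and its polar. Here the two measures belong to unrelated bodies.

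Section 2 defines approximate sentinels and the associated packing model. Section 3 gives the upper bound and the construction, and Section 4 gives the lower bounds. Conclusions are drawn in Section 5. The proofs are in the Appendix.

## 2 Using Approximate Sentinels for Packing

An *object* is a nonempty bounded open subset of $\mathbb R^n$, not necessarily convex. A *displacement* is an isometry that preserves orientation. We write $B(x,r)$ for the open ball with center $x$ and radius $r$.

**Definition 1** *Finite sets $S_1\subset\bar A_1$ and $S_2\subset\bar A_2$ are $\varepsilon$-sentinel sets for the objects $A_1,A_2$ if, for all displacements $D_1,D_2$ such that $D_1(A_1)\cap D_2(A_2)$ contains a ball of radius $\varepsilon$,*
$$D_1(S_1)\cap D_2(A_2)\ne\emptyset\quad\text{or}\quad D_2(S_2)\cap D_1(A_1)\ne\emptyset .$$

The sentinel sets of [5] are those that have this property for all $\varepsilon>0$ at once.

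Suppose that $S_1,\dots,S_N$ are pairwise $\varepsilon$-sentinel sets for $A_1,\dots,A_N$. Let $\chi_k\ge0$ be a continuously differentiable function that is positive exactly on $A_k$. Every open set has such a function, and [5] gives an explicit one for convex polytopes. Then
$$\Phi(D_1,\dots,D_N)=\sum_{i\ne k}\ \sum_{s\in S_i}\chi_k(D_k^{-1}D_i(s))$$
is continuously differentiable. It vanishes at every packing, and wherever it vanishes no overlap contains a ball of radius $\varepsilon$.

For convex items $K_i$, overlaps can be excluded altogether by taking $A_i=K_i+B(0,\varepsilon)$. Then $\Phi=0$ implies that the displaced items are disjoint, and every arrangement with mutual distances at least $2\varepsilon$ has $\Phi=0$.

## 3 Sentinels for Solids

From now on $m=n-1\ge1$ and $\Lambda\ge1$.

**Definition 2** *An object $A$ is $\Lambda$-regular if its diameter is at most $\Lambda$ and every $x\in\partial A$ has a chart of the following kind. There are orthonormal coordinates $(y,t)\in\mathbb R^m\times\mathbb R$ with origin at $x$, and convex $\Lambda$-Lipschitz functions $u,v:\mathbb R^m\to\mathbb R$, such that inside $B(x,1/\Lambda)$ the object coincides with $\{\varphi<0\}$, where*
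$$\varphi(y,t)=u(y)-v(y)-t .$$
*A $\Lambda$-solid is the interior of the union of the closures of at most $\Lambda$ objects that are $\Lambda$-regular.*

A convex object is $\Lambda$-regular, with $v=0$, for a $\Lambda$ determined by its diameter and inradius. Bounded domains with $C^{1,1}$ boundary are regular, because a $C^{1,1}$ function becomes convex after adding a multiple of $|y|^2$. The boundary may also be given locally by finitely many maxima and minima of such functions, which allows curved edges and reentrant corners. Finally, the interior of any finite union of $n$-simplices is a $\Lambda$-solid for some $\Lambda$.

Put $\ell(\varepsilon)=1$ if $n\le3$ and $\ell(\varepsilon)=\log(1/\varepsilon)$ if $n\ge4$.

**Theorem 1** *There is a constant $C=C(n,\Lambda)$ with the following property. For every $0<\varepsilon<1/2$ one can assign to each $\Lambda$-solid $A\subset\mathbb R^n$ a set $S(A)\subset A$ with*
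$$\#S(A)\le C\,\varepsilon^{-(n-1)/2}\,\ell(\varepsilon),$$
*so that $S(A_1),S(A_2)$ are $\varepsilon$-sentinel sets for any two $\Lambda$-solids $A_1,A_2$, equal or not.*

The bound does not depend on the number of different shapes to be packed.

The construction rests on two lemmas about a convex function $u$. We denote its conjugate by $u^*(p)=\sup_x(\langle x,p\rangle-u(x))$ and its second differences by
$$\Delta_u(x,z)=u(x+z)+u(x-z)-2u(x).$$
The first lemma attaches to each point an ellipsoid on which $u$ is almost affine.

**Lemma 1** *Let $u:\mathbb R^m\to\mathbb R$ be convex and $\Lambda$-Lipschitz, and suppose that $u^*$ is finite on some ball. For $\delta>0$ define*
$$F_\delta(x)=\delta\log\int e^{(\langle x,p\rangle-u^*(p))/\delta}\,dp,\qquad H_\delta=\nabla^2F_\delta,$$
$$\|z\|_x^2=\langle H_\delta(x)z,z\rangle/\delta,\qquad R_x(z)=u(x+z)-u(x)-\langle\nabla F_\delta(x),z\rangle .$$
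*Then $F_\delta$ is smooth, $|\nabla F_\delta|\le\Lambda$ and $0\prec H_\delta\preceq(\Lambda^2/\delta)I$. Moreover, there are $0<a\le1\le b$, depending only on $m$, such that:*

1. *$R_x(z)\ge\delta(a\|z\|_x-b)$ for all $z$.*
2. *$R_x(z)\le b\delta$ if $\|z\|_x\le a$.*
3. *$b^{-1}H_\delta(x)\preceq H_\delta(x+z)\preceq bH_\delta(x)$ if $\|z\|_x\le a$.*
4. *For $K\ge1$, each of $H_\delta(x)$ and $H_{K\delta}(x)$ is at most $C(m,K)$ times the other.*

Since the ellipsoids come from a Hessian, they can be counted. If $G$ is smooth and convex with $|\nabla G|\le\Lambda'$, then $x\mapsto x+\nabla G(x)$ is injective, so
$$\int_{B(0,2)}\det(I+\nabla^2G)\,dx\le\operatorname{vol}B(0,2+\Lambda').\tag{1}$$

The square root appears in the second lemma.

**Lemma 2** *Let $\kappa\ge1$. There is $C=C(m,\Lambda,\kappa)$ such that, for $0<\delta\le1/2$, one can assign to each convex $\Lambda$-Lipschitz $u:\mathbb R^m\to\mathbb R$ a set $Y(u,\delta)$ of at most $C\delta^{-m/2}\ell(\delta)$ points with the following property.*

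*Let $u_1,u_2$ be two such functions and let $|y_1|,|y_2|\le1$. Let $P_1,P_2$ be linear bijections from a Euclidean space $E$ to $\mathbb R^m$ with $\|P_i\|,\|P_i^{-1}\|\le\kappa$. Then there is $z\in E$ such that*
$$|z|^2\le C\delta,\qquad \Delta_{u_i}(y_i,P_iz)\le C\delta\quad(i=1,2),$$
*and $y_i+P_iz\in Y(u_i,\delta)$ for at least one $i$.*

Informally, each function proposes its points without seeing the other. However the graphs are laid against each other, some proposed point falls where both are almost affine.

We can now describe $S(A)$ for a $\Lambda$-regular object. Set
$$r=1/\Lambda,\qquad L=2\Lambda+1,\qquad \eta=r^2/(256L^3),\qquad\kappa=8L^2,$$
and let $\theta=\theta(n,\Lambda)\le1/2$ be a small positive constant, chosen in the proof. Take charts centered at the points of a maximal $(r/4)$-separated subset of $\partial A$. The sentinels are those of the following points that belong to $A$:

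(a) The points of a cubic lattice of spacing $\eta/\sqrt n$. This lattice meets every ball of radius $\eta$.

(b) For each chart and each $\lambda=2^k\varepsilon\le1$, $k=0,1,\dots$, the points $(y,t)$ with
$$y\in Y(u+v,\theta\lambda),\qquad -\varphi(y,t)\in\theta\lambda\mathbb Z\cap[0,2\lambda].$$

Here Lemma 2 is used with Lipschitz constant $2\Lambda$. For a $\Lambda$-solid we take the union of the sets of its regular pieces, built with a tolerance smaller by a constant factor. The idea of combining the sentinels of pieces is Lemma 2 of [5].

## 4 Lower Bounds

The saving in Theorem 1 depends on both objects carrying sentinels. Push a corner of one unit cube into a facet of another, with its diagonal normal to the facet. This gives an overlap of inradius $\varepsilon$ and diameter $O(\varepsilon)$ anywhere in the middle of the facet. So, if only one cube carries sentinels, it needs at least $c\,\varepsilon^{-(n-1)}$ of them.

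The exponent of Theorem 1 is optimal in every dimension. Let $A$ be the unit ball and $e$ a unit vector. Let $D$ be a half-turn that fixes $(1-\varepsilon)e$ and reverses the direction $e$. The lens $A\cap D(A)$ is invariant under $D$ and contains a ball of radius $\varepsilon$, so its closure must meet $S_1\cup S_2$. It lies within $\sqrt{2\varepsilon}$ of $(1-\varepsilon)e$. Varying $e$ gives $c\,\varepsilon^{-(n-1)/2}$ disjoint lenses.

One might expect other shapes to be much cheaper than the ball. In odd dimensions no convex shape is.

**Theorem 2** *Let $A\subset\mathbb R^n$, $n\ge3$, be any convex object. There are $c,\varepsilon_0>0$, depending on $A$, such that for $0<\varepsilon<\varepsilon_0$ all $\varepsilon$-sentinel sets $S_1,S_2$ for two copies of $A$ satisfy*
$$\#S_1+\#S_2\ge c\,\varepsilon^{-\lfloor(n-1)/2\rfloor}.$$

Theorems 1 and 2 give the following.

**Corollary 1** *For two copies of any convex object in $\mathbb R^3$, the least total number of $\varepsilon$-sentinels is $\Theta(1/\varepsilon)$ as $\varepsilon\to0$. In every odd dimension $n\ge5$ it is of order $\varepsilon^{-(n-1)/2}$, up to a factor $O(\log(1/\varepsilon))$. The constants depend on the object.*

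It remains to discuss the logarithm. Danzer asked whether some set with $O(T^2)$ points in $B(0,T)\subset\mathbb R^2$ meets every convex set of area one. To our knowledge the question is open. By [16, Theorem 1.4], the conclusion of the next theorem implies a positive answer.

**Theorem 3** *Suppose that, for $n=4$ and every $\Lambda$, Theorem 1 holds without the factor $\ell(\varepsilon)$, even if only for $\Lambda$-regular convex polytopes. Then, for every $0<\alpha<1$, some set of $O(1/\alpha)$ points meets every convex subset of the unit square that has area $\alpha$.*

## 5 Conclusions

With tolerance $\varepsilon$, the Method of Sentinels extends to $\Lambda$-solids in every dimension. Up to a logarithm, it needs only the square root of the number of points in a surface sample. In space, $O(1/\varepsilon)$ sentinels suffice, and this order is optimal for two copies of every convex body.

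We have not shown that the logarithm is necessary for $n\ge4$. In even dimensions, the exponents in Theorems 1 and 2 differ by $1/2$, and the ball attains the larger one. The constants have not been optimized, and the construction has not been tested numerically.

## 6 Appendix: Proofs of Sections 3 and 4

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the parameters allowed in the statement being proved. We write $X\asymp X'$ when $cX\le X'\le CX$, both for numbers and for positive definite matrices.

We use two published facts.

* **(F1)** A log-concave probability density on $\mathbb R^m$ with mean zero and identity covariance is at most $C_m$ everywhere, and at least $c_m>0$ on the ball of radius $1/9$ about the origin [12, Theorem 5.14].
* **(F2)** For every Borel probability measure on $\mathbb R^m$ and $0<\alpha\le1/2$, some set of at most $C_m\alpha^{-1}\log(1/\alpha)$ points meets every ellipsoid of measure at least $\alpha$. This is the net theorem of Haussler and Welzl [10], [14, Theorem 10.2.4], since ellipsoids have finite VC-dimension.

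**Proof of Lemma 1.** The conjugate $u^*$ is bounded below and is infinite for $|p|>\Lambda$. Hence the integral is finite, positive and smooth in $x$. Fix $x$ and put
$$g(p)=\big(u(x)+u^*(p)-\langle x,p\rangle\big)/\delta .$$
This function is convex and has minimum zero. Let $\bar p$ and $\Sigma$ be the mean and covariance of the density proportional to $e^{-g}$. Differentiation gives $\nabla F_\delta(x)=\bar p$ and $H_\delta(x)=\Sigma/\delta$. The first assertions follow.

In the variable $q=\Sigma^{-1/2}(p-\bar p)$ the density is $f=(\max f)e^{-g}$, and (F1) applies. The convex set $\{f\ge c_m/e\}$ contains $B(0,1/9)$ and has volume at most $e/c_m$, so its diameter is bounded in terms of $m$. Log-concavity along rays then gives exponential decay of $f$. Thus there are $a\le1/9$ and $b\ge1$, depending only on $m$, with
$$g\le b\ \text{ for }|q|\le a,\qquad g\ge2a|q|-b\ \text{ for all }q.\tag{2}$$

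Let $\zeta=\Sigma^{1/2}z/\delta$, so that $|\zeta|=\|z\|_x$. Since $u=u^{**}$,
$$R_x(z)/\delta=\sup_q\,(\langle\zeta,q\rangle-g).$$
Taking $q$ of length $a$ in the direction of $\zeta$ gives item 1. The second bound in (2) gives item 2.

The density associated with $x+z$, written in the same variable $q$, is proportional to $e^{\langle\zeta,q\rangle-g}$. If $|\zeta|\le a$, this function is at least $e^{-a^2-b}$ for $|q|\le a$ and at most $e^{b-a|q|}$ everywhere. Its covariance therefore lies between $cI$ and $CI$. This proves item 3, after enlarging $b$.

Finally, $\Delta_u(x,z)=R_x(z)+R_x(-z)$ does not depend on $\delta$. If $z$ has norm at most $a$ for one of the parameters $\delta,K\delta$, then $\Delta_u(x,z)\le2bK\delta$ by item 2. By item 1, its norm for the other parameter is at most $b(K+1)/a$. This proves item 4. •

**Proof of Lemma 2.** Adding $\sqrt{1+|x|^2}$ to $u$ can only increase its second differences, and it makes Lemma 1 applicable with Lipschitz constant $\Lambda+1$. Do this, and define
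$$M(x)=I+H_\delta(x),\qquad \mathcal E(x)=\{z:\langle M(x)z,z\rangle\le a^2\delta\}.$$
For $z\in\mathcal E(x)$, Lemma 1 gives
$$|z|^2\le\delta,\qquad\Delta_u(x,z)\le2b\delta,\qquad M(x+z)\asymp M(x).\tag{3}$$
Let $\nu$ be the measure on $B(0,2)$ with density $\det M$. By (1), its total mass is $\asymp1$.

A subscript $i$ will refer to $u_i$. By (3), it suffices to find $z$ with $P_iz\in\mathcal E_i(y_i)$ for both $i$, and with $y_i+P_iz\in Y(u_i,\delta)$ for one $i$.

*Case $m\ge3$.* Put $N_i=\kappa^2P_i^tM_i(y_i)P_i$. Then $N_i\succeq I$ and $\det N_i\asymp\det M_i(y_i)$. From $N_1+N_2=N_1(N_1^{-1}+N_2^{-1})N_2$ we get
$$\det(N_1+N_2)\le2^m\det N_1\det N_2 .$$
Hence the ellipsoid $Z=\{z:\langle(N_1+N_2)z,z\rangle\le a^2\delta\}$ satisfies
$$(\operatorname{vol}Z)^2\det N_1\det N_2\ge c\,\delta^m .$$
Also $P_iZ\subset\mathcal E_i(y_i)$, so (3) gives $\nu_i(y_i+P_iZ)\ge c\det N_i\operatorname{vol}Z$. Multiplying the two estimates,
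$$\nu_1(y_1+P_1Z)\;\nu_2(y_2+P_2Z)\ge c_0^2\,\delta^m\tag{4}$$
for some $c_0=c_0(m,\Lambda,\kappa)>0$.

Using (F2), choose $Y(u,\delta)$ with $O(\delta^{-m/2}\log(1/\delta))$ points so that it meets every ellipsoid of $\nu$-measure at least $c_0\delta^{m/2}$. This choice does not involve the other function. By (4), at least one of the two ellipsoids $y_i+P_iZ$ meets the corresponding set $Y(u_i,\delta)$.

*Case $m\le2$.* Put $\rho(x)=a(\delta/\operatorname{tr}M(x))^{1/2}$. Every $z$ with $|z|\le\rho(x)$ lies in $\mathcal E(x)$, and then $\rho(x+z)\asymp\rho(x)$.

For a small constant $\tau\le1/2$, let $Y(u,\delta)$ be the set of centers of a maximal disjoint family of balls $B(x,\tau\rho(x))$ with $|x|\le1$. Since $M\succeq I$, we have $\det M\ge\operatorname{tr}M/m$. Each of these balls therefore has $\nu$-measure at least
$$c\,\tau^m\delta^{m/2}(\operatorname{tr}M(x))^{1-m/2}\ge c\,\tau^m\delta^{m/2}.$$
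So there are $O(\delta^{-m/2})$ of them.

If $|y|\le1$, maximality gives $x\in Y(u,\delta)$ with $|x-y|\le\tau(\rho(x)+\rho(y))$. This is at most the larger of $\rho(x)$ and $\rho(y)$, so $\rho(x)\asymp\rho(y)$. For small enough $\tau$ it follows that $|x-y|\le\rho(y)/\kappa^2$.

Now assume, by symmetry, that $\rho_1(y_1)\le\rho_2(y_2)$. Take such an $x\in Y(u_1,\delta)$ for $y_1$ and let $z=P_1^{-1}(x-y_1)$. Then $|P_iz|\le\rho_1(y_1)\le\rho_i(y_i)$ for both $i$. •

**Proof of Theorem 1.** First consider $\Lambda$-regular objects. There are $O(1)$ charts and $O(1)$ points of type (a). Summing the bound of Lemma 2 over $\lambda=2^k\varepsilon$ gives $O(\varepsilon^{-m/2}\ell(\varepsilon))$ points of type (b).

Move the charts and sentinels together with the objects, and call the displaced objects $A_1,A_2$. Suppose that $B(x_0,\varepsilon)\subset A_1\cap A_2$. If the overlap contains a ball of radius $\eta$, a point of type (a) detects it. Assume that it does not, so that $\varepsilon<\eta$. Note that every function $\varphi$ is $L$-Lipschitz.

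*Step 1: choice of charts.* We claim that $B(x_0,r/4)$ meets both boundaries. Suppose, for example, that it lies in $A_1$. It cannot also lie in $A_2$, so it meets $\partial A_2$, and $B(x_0,r/2)$ lies in one of the chosen charts of $A_2$. Move $x_0$ by $r/8$ in the positive $t$ direction of that chart. The ball of radius $r/(8L)\ge\eta$ about the new point lies in both objects, a contradiction.

Consequently, inside $U=B(x_0,r/2)$ we have $A_i=\{\varphi_i<0\}$ for two of the chosen charts. Let $\psi=\max(\varphi_1,\varphi_2)$. Moving from $x_0$ in the negative $t$ directions shows that $\psi(x_0)\le-\varepsilon$. On the closure of $B(x_0,r/4)$ we have $\psi\ge-L\eta$, since otherwise the overlap would contain a ball of radius $\eta$.

*Step 2: a point with nearly opposite normals.* Let $x_1$ minimize $\psi(x)+|x-x_0|^2$ on that closed ball, and put $d=-\psi(x_1)$. Then
$$\varepsilon+|x_1-x_0|^2\le d\le L\eta=(r/(16L))^2 .$$
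In particular $x_1$ is interior to the ball.

Let $y_i$ be the $y$-coordinate of $x_1$ in chart $i$, and choose $q_i\in\partial v_i(y_i)$. Replacing $v_i(y)$ by $v_i(y_i)+\langle q_i,y-y_i\rangle$ turns $\varphi_i$ into a convex function $G_i\ge\varphi_i$, with equality at $x_1$. So $x_1$ minimizes the convex function $\max(G_1,G_2)+|x-x_0|^2$.

The optimality condition gives $g_i\in\partial G_i(x_1)$ and weights $\alpha_i\ge0$ with sum one such that
$$|\alpha_1g_1+\alpha_2g_2|=2|x_1-x_0|\le2\sqrt d\le1/(8L).\tag{5}$$
Here $\alpha_i=0$ unless $\varphi_i(x_1)=-d$. In chart $i$ we have $g_i=(p_i-q_i,-1)$ with $p_i\in\partial u_i(y_i)$, so $1\le|g_i|\le L$. One weight is at least $1/2$, so (5) forces both to be at least $1/(4L)$. Hence $\varphi_1(x_1)=\varphi_2(x_1)=-d$.

Let $E=g_1^\perp$, and let $e_i$ be the unit vector of the $t$-axis of chart $i$. We have $|\langle g_1,e_1\rangle|=1$. Since $\langle g_2,e_2\rangle=-1$, (5) gives
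$$|\langle g_1,e_2\rangle|\ge\alpha_2-1/(8L)\ge1/(8L).$$
So the unit normal of $E$ has a component of size at least $1/\kappa$ along each $e_i$. The maps $P_i:E\to\mathbb R^m$ that take the $y$-component in chart $i$ therefore satisfy $\|P_i\|\le1$ and $\|P_i^{-1}\|\le\kappa$.

*Step 3: detection.* Choose $\lambda=2^k\varepsilon$ with $\lambda\le d<2\lambda$. Apply Lemma 2 to the functions $u_i+v_i$ with $\delta=\theta\lambda$, and let $z\in E$ be the resulting vector. The constants in this step do not depend on $\theta$.

For a convex function $w$ and $p\in\partial w(y)$,
$$0\le w(y+h)-w(y)-\langle p,h\rangle\le\Delta_w(y,h).$$
Since $\Delta_{u_i}+\Delta_{v_i}=\Delta_{u_i+v_i}$, applying this to $u_i$ and $v_i$ gives
$$|\varphi_i(x_1+z)+d-\langle g_i,z\rangle|\le C\theta\lambda .$$
Now $\langle g_1,z\rangle=0$, and (5) gives $|\langle g_2,z\rangle|\le8L\sqrt d\,|z|\le C\sqrt\theta\,\lambda$. Thus
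$$|\varphi_i(x_1+z)+d|\le C\sqrt\theta\,\lambda\qquad(i=1,2).$$

For one $i$, the $y$-coordinate of $x_1+z$ in chart $i$ belongs to $Y(u_i+v_i,\theta\lambda)$. Some point $s$ listed in (b) has this $y$-coordinate and satisfies $|\varphi_i(s)+d|\le\theta\lambda$. Then $|s-(x_1+z)|\le C\sqrt\theta\,\lambda$, and so
$$\psi(s)\le-\lambda+C\sqrt\theta\,\lambda,\qquad|s-x_1|\le C\sqrt\theta .$$
For small enough $\theta=\theta(n,\Lambda)$ we obtain $s\in U$ and $\psi(s)<0$. So $s$ is a sentinel of $A_i$ and lies in both objects.

*Step 4: unions.* Let $A'$ be $\Lambda$-regular. Every ball of radius $\rho\le r$ contains a ball of radius $\rho/(4L)$ that misses $\partial A'$. This is clear if the concentric ball of radius $\rho/2$ misses $\partial A'$. Otherwise, take the chart at a boundary point in that smaller ball, and use the ball centered at $(0,\rho/4)$.

Suppose that two $\Lambda$-solids share a ball of radius $\varepsilon$. Shrink it to radius $r\varepsilon$, and apply this observation once for each of the at most $2\Lambda$ pieces. We obtain a common ball of radius $c\varepsilon$ that misses the boundaries of all pieces. Being connected, it lies in one piece of each solid. So the union of the $c\varepsilon$-sentinel sets of the pieces has the required property. •

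**Proof of Theorem 2.** We consider a weighted family of contacts between the two copies, and show that each sentinel detects only a small part of it.

Fix $o\in A$. Put the origin at a point of $\bar A$ farthest from $o$, with $o$ on the positive $t$-axis. Near the origin, $\partial A$ is the graph of a convex Lipschitz function. Extend this function to $\mathbb R^m$ as the supremum of its supporting affine functions at points near $0$. We obtain a convex $\Lambda$-Lipschitz function $u$ and constants $0<r\le1$ and $c_0>0$ such that:

* $\bar A\subset\{t\ge u(y)\}$;
* $u(0)=0$, and $u(y)\ge c|y|^2$ for $|y|\le r$, because $\bar A$ lies in a ball tangent to $\{t=0\}$ at the origin;
* for $|x|\le r$ and small $\delta>0$, the ball of radius $c_0\delta$ about $\hat x=(x,u(x)+\delta)$ lies in $A$.

By convexity $u$ grows at least linearly, so $u^*$ is finite near $0$ and Lemma 1 applies.

Set $\delta=\varepsilon/c_0$, $F=F_\delta$, $H=H_\delta$ and $\widehat H=H_{K\delta}$. The constant $K\ge1$ is chosen in Step 4, and no constant before that choice depends on it. Let $j=\lceil m/2\rceil$, let $h_1\ge\dots\ge h_m$ be the eigenvalues of $H(x)$, and put
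$$\omega=h_1\cdots h_j,\qquad w_i=\sqrt{\delta/h_i},\qquad W=w_1\cdots w_{j-1}.$$
The $w_i$ are the semiaxes of the unit ball of $\|\cdot\|_x$, and $w_i\ge\delta/\Lambda$.

*Step 1: $\int_{B(0,r)}\omega\ge c$.* Item 1 of Lemma 1, with $z=-x$, gives
$$\langle\nabla F(x),x\rangle\ge u(x)-b\delta\ge c\qquad\text{for }|x|=r,$$
when $\delta$ is small. Write $x=(x',x'')\in\mathbb R^{m-j}\times\mathbb R^j$. If $x'$ and $p\in\mathbb R^j$ are shorter than a small constant, it follows that $\langle\nabla_{x''}F(x)-p,x''\rangle>0$ for $|x|=r$.

So $F(x',\cdot)-\langle p,\cdot\rangle$ attains its minimum over the corresponding slice of the ball at an interior point, where $\nabla_{x''}F=p$. Hence the image of $B(0,r)$ under $x\mapsto(x',\nabla_{x''}F(x))$ has volume at least $c$. The Jacobian of this map is a principal $j\times j$ minor of $H$, which is at most $\omega$ by eigenvalue interlacing. This proves the claim.

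*Step 2: good points.* In an orthonormal eigenbasis of $H(x)$,
$$\det(I+H+\widehat H)\ge\det(I+H)\operatorname{tr}\big((I+H)^{-1}\widehat H\big)=\sum_i\widehat H_{ii}\prod_{l\ne i}(1+h_l).$$
The last product is at least $\omega/h_i$ for $i\le j$, and at least $\omega/h_j$ for $i>j$. Therefore
$$\det(I+H+\widehat H)\ge\omega\,\operatorname{tr}\big((H+h_jI)^{-1}\widehat H\big).$$
By (1), applied to $F_\delta+F_{K\delta}$, the left side has bounded integral. By Step 1 and Markov's inequality, the trace is at most some constant $C_1$ on a measurable set $G\subset B(0,r)$ with $\int_G\omega\ge c$. Thus
$$\widehat H(x)\preceq C_1\big(H(x)+h_j(x)I\big)\qquad(x\in G).\tag{6}$$

*Step 3: random contacts.* Fix $x\in G$. Write $\pi(y,t)=y$ and
$$f(y,t)=t-u(x)-\langle\nabla F(x),y-x\rangle,\qquad E=(\nabla f)^\perp .$$
For $\xi\in E$ we have $|\pi\xi|\asymp|\xi|$. So the ellipsoid $\{\xi\in E:\|\pi\xi\|_x\le1\}$ has semiaxes $\asymp w_i$. Let $V$ be spanned by its $m-j$ longest axes. Then
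$$\operatorname{dist}(\xi,V)\le Cw_j\|\pi\xi\|_x\qquad(\xi\in E).\tag{7}$$

Let $O$ be a uniformly random orthogonal map of $E$ with determinant $-1$. Let $D$ be the displacement that fixes $\hat x$, acts as $O$ on $E$ and reverses the normal direction. Since $\dim V\le m/2$, almost surely $V\cap O^{-1}V=\{0\}$. So, for some $c=c(m)$, with probability at least $1/2$,
$$\operatorname{dist}(\xi,V)+\operatorname{dist}(O\xi,V)\ge c|\xi|\qquad\text{for all }\xi\in E.\tag{8}$$

The overlap $A\cap D(A)$ contains $B(\hat x,\varepsilon)$. Hence some $s\in S=S_1\cup S_2$ has $D(s)\in A$ or $D^{-1}(s)\in A$. Let $P(x,s)$ be the probability that (8) holds and $D(s)\in A$. Both (8) and the distribution of $O$ are invariant under inversion, so
$$\sum_{s\in S}P(x,s)\ge1/4\qquad(x\in G).\tag{9}$$

*Step 4: the reach of one sentinel.* Suppose that (8) holds and $D(s)\in A$. By item 1 of Lemma 1,
$$f(y,t)\ge\delta(a\|y-x\|_x-b)\quad\text{on }\bar A .$$
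Also $f(s)+f(D(s))=2f(\hat x)=2\delta$. It follows that $|f|\le C\delta$ and $\|y-x\|_x\le C$ at both $s$ and $D(s)$.

Let $\xi$ be the orthogonal projection of $s-\hat x$ on $E$. That of $D(s)-\hat x$ is $O\xi$, and the normal components have length at most $C\delta$. Since $\|\cdot\|_x\le\Lambda|\cdot|/\delta$, we get
$$\|\pi\xi\|_x\le C,\qquad\|\pi O\xi\|_x\le C.\tag{10}$$
By (7) and (8), $|\xi|\le Cw_j$. So $z=\pi s-x$ satisfies
$$\|z\|_x\le C,\qquad|z|\le|\xi|+C\delta\le Cw_j.\tag{11}$$

Now (6) gives $\langle\widehat H(x)z,z\rangle\le C_2\delta$, with $C_2$ independent of $K$. Choose $K=\max(1,C_2/a^2)$. Item 3 of Lemma 1, for the parameter $K\delta$, gives $\widehat H(x)\asymp\widehat H(\pi s)$. By item 4,
$$H(x)\asymp H(\pi s)\qquad\text{whenever }P(x,s)>0.\tag{12}$$

Next, $O\xi$ is uniform on the sphere of radius $|\xi|$ in $E$. Take the part of this sphere allowed by (10), and join it to the origin by segments. The resulting set lies in a box with $j-1$ sides $Cw_1,\dots,Cw_{j-1}$ and all other sides $2|\xi|$. Comparing its volume with that of the ball gives $P(x,s)\le CW|\xi|^{1-j}$. Hence
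$$P(x,s)\le CW|z|^{1-j}.\tag{13}$$
Indeed, by (11) either $|\xi|\ge|z|/2$, or $|z|\le C\delta$. In the second case (13) is trivial because $w_i\ge\delta/\Lambda$.

*Step 5: counting.* By (12), at the cost of constants we may evaluate $\omega$, $W$, $w_j$ and the norm in (11) at the fixed point $\pi s$.

The points $x$ that satisfy (11) and $\tau/2<|z|\le\tau$ fill a volume at most $CW\tau^{m-j+1}$. We use (13) and sum over dyadic $\tau\le Cw_j$. Since $m-2j+2\ge1$ and $\omega W^2w_j^2=\delta^j$,
$$\int_G\omega(x)P(x,s)\,dx\le C\omega W^2\sum_\tau\tau^{m-2j+2}\le C\delta^jw_j^{\,m-2j}\le C\delta^{\lfloor m/2\rfloor}.$$
The last inequality is immediate if $m=2j$. If $m=2j-1$, it follows from $w_j\ge\delta/\Lambda$.

Multiplying (9) by $\omega$ and integrating over $G$ gives $c\le C\,\#S\,\delta^{\lfloor m/2\rfloor}$, as claimed. •

**Proof of Theorem 3.** Let $A_1=(-1,1)^4$. Let $q_\beta$ be the piecewise linear interpolant of $x^2$ at the points of $\beta\mathbb Z$. For $0<\beta\le\gamma\le1/2$ put
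$$A_2=\{(x_1,x_2,x_3,t):\ |x_i|<1,\ \ q_\beta(x_1)+q_\gamma(x_2)<t<4\}.$$
These convex polytopes are all $\Lambda$-regular for one absolute $\Lambda$. By hypothesis they have $\varepsilon$-sentinel sets with at most $N=C_0\varepsilon^{-3/2}$ points, where $C_0\ge1$ and $S(A_1)$ does not depend on $\beta,\gamma$. Take $\varepsilon$ small, and let $Y$ be the projection of $S(A_1)$ on the first two coordinates.

For $v\in(\beta\mathbb Z\times\gamma\mathbb Z)\cap[-\frac12,\frac12]^2$ let $f_v=t-2v_1x_1-2v_2x_2+|v|^2$. On $\bar A_2$,
$$f_v\ge\beta|x_1-v_1|+\gamma|x_2-v_2|.\tag{14}$$
Take $\zeta\in[-\frac12,\frac12]^2$ and $|\sigma|\le\frac12$. The points
$$o_1=(\zeta,1-\varepsilon,1-\varepsilon),\qquad o_2=(v,\sigma,|v|^2+10\varepsilon)$$
are centers of balls of radius $\varepsilon$ in $A_1$ and $A_2$, respectively.

Displace $A_2$ so that $o_2$ goes to $o_1$, the direction $\nabla f_v$ goes to that of $e_3+e_4$, and the $x_3$-axis becomes parallel to $e_3-e_4$. The plane $\Pi$ orthogonal to $\nabla f_v$ and to the $x_3$-axis then goes to the plane of $e_1,e_2$, where we may rotate it freely.

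In the coordinates of the cube, its closure satisfies $2-x_3-x_4\ge|x_3-x_4|$. The sum of $(2-x_3-x_4)/\sqrt2$ and the displaced function $f_v/|\nabla f_v|$ is a constant of size $O(\varepsilon)$. On the intersection of the two closures both terms are nonnegative. So, in the coordinates of $A_2$, this intersection satisfies
$$f_v\le C_1\varepsilon,\qquad|x_3-\sigma|\le C_1\varepsilon,\tag{15}$$
with an absolute constant $C_1\ge1$. Each of its points differs from $o_2$ by
$$(x_1-v_1)(1,0,0,2v_1)+(x_2-v_2)(0,1,0,2v_2)+O(\varepsilon),$$
and the two displayed vectors lie in $\Pi$. By (14), the projection of the intersection on the plane of $e_1,e_2$ lies in a rectangle with center $\zeta$ and sides $C_2\varepsilon/\beta$ and $C_2\varepsilon/\gamma$. Here $C_2$ is absolute, and the orientation of the rectangle is at our disposal.

Now require
$$\beta\ge2\sqrt{C_1\varepsilon},\qquad\beta\gamma=\sqrt\varepsilon/(16C_0C_1).$$
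These conditions imply $\gamma\le1/2$. By (14), the caps $\bar A_2\cap\{f_v\le C_1\varepsilon\}$ are disjoint, and there are at least $1/(4\beta\gamma)$ of them. So one cap contains at most $4N\beta\gamma=1/(4C_1\varepsilon)$ sentinels of $A_2$.

Each of these sentinels satisfies (15) only for $\sigma$ in an interval of length $2C_1\varepsilon$. Hence for some $|\sigma|\le\frac12$ none does, and the overlap must be detected by a sentinel of the cube.

Varying $\zeta$, the rotation and $\beta\le\gamma$, we conclude that $Y$ meets every rectangle in $[-\frac12,\frac12]^2$ that has area $C_3\varepsilon^{3/2}$ and sides at most $c\sqrt\varepsilon$, where $C_3=16C_0C_1C_2^2$.

Divide $[-\frac12,\frac12]^2$ into $\asymp1/\varepsilon$ equal squares of diameter at most $c\sqrt\varepsilon$. One of them contains $O(\varepsilon^{-1/2})$ points of $Y$. After rescaling it to the unit square, these points meet every rectangle in it of area at least $C\sqrt\varepsilon$. By John's theorem, every planar convex set contains a rectangle with a fixed fraction of its area. Taking $\sqrt\varepsilon$ to be a small constant multiple of $\alpha$ completes the proof. •
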